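# Logarithmic singularities of the final ferrite fraction in controlled cooling of steel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The final ferrite fraction is studied for a heat equation with latent heat coupled to a rate law, in dimension $d\le3$. The rate switches on like the $k$-th power of the undercooling and is smooth inside the transformation range. Consider an interior point that passes the onset temperature with nonzero speed and then stays in this range. The final fraction is smooth near this point if and only if the temperature gradient is nonzero at the moment of passage. Otherwise it contains a term $P(x)\log|x|$, where $P$ is an explicit nonzero polynomial of degree $4k+2$. For symmetrically cooled plates, bars and balls with a uniform initial temperature and a transformation range determined by temperature alone, every admissible control that produces ferrite at the centre produces this singularity. In that case no positive uniform target can be reached.

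**Keywords:** Controlled cooling; Latent heat; Reachable states; Singular support

## 1 Introduction

In the production of dual phase steel, a hot strip is cooled by water until a prescribed fraction of ferrite has formed. Hömberg, Krumbiegel and Togobytska [1] describe this process by a heat equation coupled to a rate law, with the heat transfer coefficient as control. They derive optimality conditions for tracking a final ferrite distribution. In their computation the target is 85% everywhere, while the result varies by about 17% over the cross section.

This raises a question about the model itself. *Can the final ferrite fraction be uniform, or even smooth?* Ferrite starts to form at a threshold temperature, so the rate has a kink along a moving isotherm. One expects integration in time to average this kink out. We show that the averaging fails where the isotherm passes through a critical point of the temperature, and that latent heat is the cause.

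Related questions have been studied from several sides. Vynnycky, Ferrari and Lior [2] compute heat transfer coefficients that realize a prescribed cooling curve. For semilinear heat equations with analytic nonlinearities, Laurent and Rosier [3] and Ervedoza and Tendani-Soler [4] show that small holomorphic states are reachable. Guerrero and Imanuvilov [5] prove that a linear heat equation with memory is not null controllable for certain initial data, and Chaves-Silva, Rosier and Zuazua [6] treat a heat–ODE system by moving controls. The obstruction found here is nonlinear and arises from constant initial data.

The closest regularity result known to us is that of Cazenave, Dickstein and Weissler [7], who show that a nonsmooth power nonlinearity limits the smoothness of solutions at their zeros. Logarithmic terms also occur at singular points of unstable free boundary problems [8], and arrival times of mean curvature flow can lose smoothness at the extinction point [9]. To our knowledge, the singular set of the non-diffusing component in a system such as that of [1] has not been determined before.

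Our main result, Theorem 1, decides smoothness at every interior point that passes the threshold with nonzero speed and keeps transforming. It gives the leading singular term and needs no condition on the Hessian of the temperature. We then verify its hypotheses in two situations. The first is that of arbitrary controls in radial geometry, provided the centre does not return to equilibrium. The second is that of nondecreasing controls in general domains, for a uniform initial temperature and a rate that is nonincreasing in the ferrite fraction.

Section 2 contains the local analysis, Section 3 its consequences for the control problem, and Section 4 two examples.

## 2 The final phase distribution

### 2.1 Problem formulation and assumptions

We rescale length and write $L$ for the latent heat divided by the heat capacity. The state system of [1] for the temperature $\theta$ and the ferrite fraction $f$ becomes

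$$f_t=G(\theta,f)\quad\text{in }\Omega\times(0,T),\qquad f(\cdot,0)=0,\tag{1a}$$

$$\theta_t-\Delta\theta=Lf_t\quad\text{in }\Omega\times(0,T),\qquad \theta(\cdot,0)=\theta_0,\tag{1b}$$

$$-\partial_n\theta=u(t)\beta(x)(\theta-\theta_w)\quad\text{on }\partial\Omega\times(0,T).\tag{1c}$$

The control belongs to $U_{\rm ad}=\{u\in L^\infty(0,T):u_a\le u\le u_b\}$, where $0\le u_a\le u_b$. The first term of the cost functional in [1] is a multiple of $\|f(\cdot,T)-f_d\|^2_{L^2(\Omega)}$.

**Assumptions**

(A1) $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain, and $0\le\beta\in L^\infty(\partial\Omega)$.

(A2) $G=a\,\sigma_+^k$, where $k\ge1$ is an integer and $a,\sigma\in C^\infty(\mathbb R^2)$. On $\mathbb R\times[0,1]$, $G$ is bounded and Lipschitz, $G(\theta,1)=0$, $a\ge0$, $\sigma_\theta\le0$ and $\sigma_f\le0$. At a point $(\theta_e,0)$ we have $\sigma=0$, $\sigma_\theta=-1$ and $a=\gamma>0$.

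(A3) $L>0$, the constant $\theta_w$ is less than $\theta_e$, and $\theta_0\in C(\bar\Omega)$ satisfies $\theta_0>\theta_e$.

Thus $\theta_e$ is the onset temperature and $\{\sigma>0\}$ is the transformation range. We put $n=2k+1$ and $N=4k+2$.

*Remark 1* Assumption (A2) covers rates $(\theta_e-\theta)_+^k\,a(\theta,f)$. It also covers the law of Leblond–Devaux type [10]

$$G(\theta,f)=g_1(\theta)\big(f_{\rm eq}(\theta)-f\big)_+\tag{2}$$

with smooth $g_1\ge0$ and smooth nonincreasing $f_{\rm eq}\le1$, provided $f_{\rm eq}(\theta_e)=0$, $f_{\rm eq}'(\theta_e)<0$ and $g_1(\theta_e)>0$. For $k\ge3$, $G$ has the smoothness required in [1]. The computations in [1] use (2) with spline coefficients and a regularized Heaviside function. The additional breakpoints of these approximations are not covered here.

### 2.2 Analysis of the state system

System (1) has a unique continuous weak solution by [1, Theorem 1], whose proof uses only that $G$ is bounded and Lipschitz. We have $0\le f\le1$, $\theta\ge\theta_w$ and $0\le G\le C(\theta_e-\theta)_+$.

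Interior $W^{2,1}_p$ estimates and Gronwall's lemma show that $f$ is locally Lipschitz. Schauder estimates [11] then give $\theta\in C^{2+\alpha,1+\alpha/2}_{\rm loc}(\Omega\times(0,T])$ for every $\alpha<1$.

We call $x_0\in\Omega$ *transversal*, with *onset time* $t_0\in(0,T)$, if

$$\begin{gathered}\theta(x_0,t)>\theta_e\ \text{ for } t<t_0,\qquad \theta(x_0,t_0)=\theta_e,\qquad\theta_t(x_0,t_0)<0,\\ \sigma(\theta,f)(x_0,t)>0\ \text{ for } t_0<t\le T.\end{gathered}\tag{3}$$

We need some pointwise estimates in the spirit of Calderón and Zygmund [12] and Han [13]. Let $\rho=|x|+|t|^{1/2}$, and let $K$ be the heat kernel.

**Lemma 1** *Let $\mu>0$ be a non-integer and $F=O(\rho^\mu)$. Then $z_t-\Delta z=F$ has a solution $z=O(\rho^{\mu+2})$ near the origin.*

*Proof* Let $F_j$ be the restriction of $F$ to $2^{-j-1}<\rho\le2^{-j}$, and put $z_j=K*F_j$. Then $|z_j|\le C2^{-j(\mu+2)}$, and $z_j$ is caloric for $\rho<2^{-j-1}$. Its Taylor polynomial $\pi_j$ of parabolic degree $l=\lfloor\mu+2\rfloor$ is caloric, and

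$$|z_j-\pi_j|\le C2^{-j(\mu+2)}\min\{(2^j\rho)^{l+1},(2^j\rho)^l\}.$$

The sum of $z_j-\pi_j$ over all large $j$ is the required solution. □

For $\nu>0$, let $\mathcal T^\nu$ consist of the functions on the unit ball $B$ of the form $\pi(\xi)+O(|\xi|^\nu)$, with $\pi$ a polynomial of degree less than $\nu$. The norm is the sum of the moduli of the coefficients and the best constant in the remainder. Let $\mathcal T^0$ be the space of bounded functions. For a bounded function, membership in $\mathcal T^\nu$ depends only on its germ at $0$.

For a function defined near the origin of $\mathbb R^{d+1}$, we write $z\in S^\mu_\nu$ if $z=O(\rho^\mu)$ and the functions

$$\xi\mapsto t^{-\mu/2}z(\kappa\sqrt t\,\xi,t)$$

are bounded in $\mathcal T^\nu$ for small $t>0$. The first condition makes this independent of $\kappa>0$. These classes decrease in both indices, and $S^\mu_\nu S^{\mu'}_\nu\subset S^{\mu+\mu'}_\nu$. A function of size $O(\rho^\mu)$ that agrees in a cone $|x|\le\kappa\sqrt t$ with a function smooth near the origin belongs to $S^\mu_\nu$ for every $\nu$.

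**Lemma 2**

(a) *Let $\nu\in\{0,\frac12,\frac32,\frac52,\dots\}$ and $\nu^+=\max\{\nu+1,\frac32\}$. Let $z$ be a bounded solution of $z_t-\Delta z=F$ in $B\times(-1,0]$, with $F(\cdot,t)$ bounded in $\mathcal T^\nu$. Then $z(\cdot,0)$ is bounded in $\mathcal T^{\nu^+}$ in terms of these data. In particular, $z\in S^\mu_0$ and $z_t-\Delta z\in S^{\mu-2}_\nu$ imply $z\in S^\mu_{\nu^+}$.*

(b) *Let $J\in S^\mu_\nu$ vanish for $t<-C|x|^2$, where $\mu\ge0$ and $\nu<\mu+2$. Then $\int_{-\infty}^tJ\,ds\in S^{\mu+2}_\nu$.*

(c) *Let $\Gamma$ be smooth, $1\le\nu\le\nu'\le\nu+1$, $y_1\in\mathcal T^{\nu'}$ and $y_2\in\mathcal T^\nu$. Then*

$$\Gamma(\xi,y_1,y_2)-\Gamma_{y_2}(0,y_1(0),y_2(0))\,y_2\in\mathcal T^{\nu'},$$

*with a bound depending only on the norms of $y_1,y_2$ and on bounds for $\Gamma$ and its derivatives.*

*Proof* (a) For $\nu=0$ this is the interior $C^{1+\alpha}$ estimate. Otherwise write $F=\pi(x,t)+O(|x|^\nu)$. The heat potential of $\pi$, smoothly cut off in $x$, has bounded $x$-derivatives of all orders. The part of the remainder on $2^{-j-1}<|x|\le2^{-j}$ has a potential bounded by

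$$C2^{-j\nu}\int_0^1\min\{1,2^{-j}s^{-1/2}\}\,ds\le C2^{-j(\nu+1)}.$$

This potential is caloric for $|x|<2^{-j-1}$. We sum as in Lemma 1, using Taylor polynomials in $x$, whose coefficients are summable. What remains of $z$ is bounded and caloric near $x=0$. The last assertion follows by scaling.

(b) The bound $O(\rho^{\mu+2})$ is immediate. For $s\ge|x|^2$,

$$J(x,s)=\sum_{|\alpha|<\nu}J_\alpha(s)x^\alpha+O\big(|x|^\nu s^{(\mu-\nu)/2}\big),\qquad |J_\alpha(s)|\le Cs^{(\mu-|\alpha|)/2}.$$

All these powers of $s$ are integrable at $0$. The integrals of $J$ over $s<|x|^2$ and of the polynomial over $0<s<|x|^2$ are $O(|x|^{\mu+2})$. For $t\ge|x|^2$ this is $O(|x|^\nu t^{(\mu+2-\nu)/2})$.

(c) Let $\pi_i$ be the polynomial part of $y_i$. Then

$$\Gamma(\xi,y_1,y_2)=\Gamma(\xi,\pi_1,\pi_2)+O(|\xi|^{\nu'})+\big(\Gamma_{y_2}(0,y_1(0),y_2(0))+O(|\xi|)\big)(y_2-\pi_2),$$

which gives the claim. □

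### 2.3 Regularity and singularities at the final time

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. For a symmetric matrix $H$ with $\lambda=\operatorname{tr}H>0$, define

$$P_H(x)=\frac{d^{\,n+1}}{d\Lambda^{n+1}}\,\mathbb E\Big[\mathbf 1_{\{Z\cdot HZ<\Lambda\}}(Z\cdot Hx)^N\Big]\bigg|_{\Lambda=\lambda},\qquad c_k=\frac{2^{2k+2}(k!)^2}{(4k+2)!}.\tag{4}$$

The expectation is smooth for $\Lambda>0$, as one sees by rescaling $Z$. Thus $P_H$ is a homogeneous polynomial of degree $N$.

**Theorem 1** *Assume* (A1)–(A3). *Let $u\in U_{\rm ad}$, and let $x_0$ be transversal with onset time $t_0$.*

(a) *If $\nabla\theta(x_0,t_0)\ne0$, then $f(\cdot,T)$ is $C^\infty$ near $x_0$.*

(b) *If $\nabla\theta(x_0,t_0)=0$, put*

$$H=-D_x^2\theta(x_0,t_0),\qquad\lambda=\operatorname{tr}H=-\theta_t(x_0,t_0),\qquad E=\exp\int_{t_0}^TG_f(\theta,f)(x_0,t)\,dt.$$

*Then there is a polynomial $\pi$ such that, as $x\to0$,*

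$$f(x_0+x,T)=\pi(x)+(-1)^{k+1}c_k\frac{L\gamma^2E}{\lambda}\,P_H(x)\log|x|+O(|x|^N).\tag{5}$$

*Moreover $P_H\not\equiv0$. In particular, $f(\cdot,T)$ is not $C^N$ near $x_0$.*

The matrix $H$ may be indefinite or singular. The proof requires two auxiliary results, the first of which excludes cancellation in (4).

**Lemma 3** *If $d\le3$ and $\operatorname{tr}H>0$, then $P_H\not\equiv0$.*

*Proof* Diagonalize $H$, and let $h_1,\dots,h_m$ be its nonzero eigenvalues.

*Case 1: the $h_j$ are not all equal.* For $\zeta\in i\mathbb R$ put

$$D(\zeta)=\mathbb E\,e^{\zeta Z\cdot HZ}=\prod_j(1-2\zeta h_j)^{-1/2},\qquad V_j(\zeta)=\frac{\zeta}{1-2\zeta h_j}.$$

Let $Y$ be a polynomial in the $V_j$. Then $YD$ is the transform $\int e^{\zeta\Lambda}(\cdot)\,d\Lambda$ of a tempered distribution. This distribution is smooth for $\Lambda\ne0$, because $(YD)^{(l)}=O(|\zeta|^{-l})$ for every $l$. Denote its value at $\Lambda=\lambda$ by $\langle Y\rangle$. A Gaussian integration gives

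$$P_H(x)=(-1)^n(2n-1)!!\,\Big\langle\Big(\sum_jh_j^2x_j^2V_j\Big)^n\Big\rangle.$$

Hence $P_H\equiv0$ means that $I_\alpha:=\langle V^\alpha\rangle$ vanishes for all $|\alpha|=n$. On the other hand $I_0>0$, since it is the density of $Z\cdot HZ$ at $\lambda$.

We have

$$V_i-V_j=2(h_i-h_j)V_iV_j,\qquad V_j'=(1+2h_jV_j)^2,\qquad \frac{D'}{D}=\lambda+2\sum_ih_i^2V_i.$$

Differentiation in $\zeta$ corresponds to multiplication by $\Lambda$. Therefore

$$I_{\alpha+e_i}-I_{\alpha+e_j}=2(h_i-h_j)I_{\alpha+e_i+e_j},\qquad\Big\langle Y'+2Y\sum_ih_i^2V_i\Big\rangle=0.\tag{6}$$

Suppose that all $I_\alpha$ of some order $l\ge2$ vanish. By the first identity, those of order $l-1$ have a common value $c$, and

$$I_{(l-2)e_i}-I_{(l-2)e_j}=2(l-2)(h_i-h_j)c.$$

The second identity with $Y=V_j^{l-1}$ gives $I_{(l-2)e_j}=-4h_jc$. Together these yield $2l(h_i-h_j)c=0$ for all $i,j$, so $c=0$. Descending from $l=n$ to $l=2$, we obtain $I_0=0$, a contradiction.

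*Case 2: all $h_j$ are equal.* Using polar coordinates, $P_H$ is a nonzero polynomial times

$$\frac{d^n}{ds^n}\big(s^{n+m/2-1}e^{-s/2}\big)\Big|_{s=m}.$$

By Leibniz's rule, this is a positive multiple of the integer

$$A=\sum_{j=0}^n\binom nj(-m)^j\prod_{i=j}^{n-1}(m+2i).$$

Each term with $j<n$ is divisible by $m+2n-2$. It is also divisible by every prime $p$ dividing the odd number $n$. Indeed, $p$ divides the binomial coefficient if $n-j<p$, and it divides the product otherwise.

So $A=0$ would force both $p$ and $m+2n-2$ to divide $m^n$. Since $n\ge3$ and $m\le3$, the first condition gives $m=3$ and $3\mid n$. But then $m+2n-2=2n+1$ is coprime to $3$, and the second condition fails. □

The next lemma computes the effect of the released heat for a quadratic temperature profile. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ near $0$, and put

$$v_0=\lambda t+\tfrac12x\cdot Hx,\qquad g(y)=\chi(y)y_+^k,\qquad w=(\chi(t)K)*g(v_0).$$

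Then $w_t-\Delta w-g(v_0)=(\chi'K)*g(v_0)$ is smooth.

**Lemma 4** *There is a polynomial $\pi$ such that*

$$M(x):=\int_{\mathbb R}g'(v_0)\,w\,dt=\pi(x)+(-1)^k\frac{c_k}{\lambda}P_H(x)\log|x|+O(|x|^N).$$

*Proof* Let $\Psi(b)=\int g'(y)g(y-b)\,dy$. We write the heat kernel as a Gaussian expectation and substitute $y=v_0(x,t)$. This gives

$$M(x)=\frac1\lambda\int_0^\infty\chi(s)\,\mathbb E\,\Psi\big(s(\lambda-Z\cdot HZ)-\sqrt{2s}\,Z\cdot Hx\big)\,ds.$$

Modulo $C_c^\infty$ we have $g^{(k+1)}=k!\,\delta$, and hence $\Psi^{(2k+1)}=(-1)^{k+1}(k!)^2\delta$. Up to a smooth function, $M$ therefore equals

$$\frac{(-1)^{k+1}(k!)^2}{\lambda}\int_0^\infty\chi(s)s^{2k}\,\Theta(\lambda,x/\sqrt s)\,ds,\tag{7}$$

where

$$\Theta(\Lambda,\xi)=\frac1{(2k)!}\,\mathbb E\big(\Lambda-Z\cdot HZ-\sqrt2\,Z\cdot H\xi\big)_+^{2k}.$$

Clearly $\Theta(\lambda,\xi)\le C(1+|\xi|)^{2k}$. Moreover $\Theta$ is smooth near $(\lambda,0)$. To see this, substitute $Z+\xi/\sqrt2=(\Lambda+\xi\cdot H\xi/2)^{1/2}Z'$, which moves the parameters out of the positive part.

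Let $\Theta_j$ be the Taylor term of degree $j$ of $\Theta(\lambda,\cdot)$. Differentiation in the sense of distributions in $\Lambda$ gives $\Theta_N=2^nP_H/N!$.

The range $s<C|x|^2$ contributes $O(|x|^N)$ to the integral in (7). In the remaining range we expand $\Theta$ to order $N$. A term with $j<N$ gives a constant multiple of $\Theta_j(x)$, plus $O(|x|^N)$. The Taylor remainder gives $O(|x|^N)$. The term $j=N$ gives

$$\Theta_N(x)\int_{C|x|^2}^\infty\chi(s)\frac{ds}s=-2\Theta_N(x)\log|x|+O(|x|^N).$$

Collecting the constants proves the lemma. □

*Proof of Theorem 1* Translate $(x_0,t_0)$ to the origin, and continue to write $T$ for the final time. Put $v=\theta_e-\theta$ and regard $G$, $a$, $\sigma$ as functions of $(v,f)$. Then $v_t-\Delta v=-LG(v,f)$.

Near the origin, both $v$ and $\sigma(v,f)$ increase strictly in $t$. By (3) and continuity there is thus a $C^1$ function $\tau_0$ near $x=0$ such that

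$$f=0\ \text{ for }t\le\tau_0(x),\qquad \sigma(v,f)>0\ \text{ for }\tau_0(x)<t\le T.$$

We prove (b) in four steps and then turn to (a).

*Step 1: decomposition.* Since $G=0$ at the origin, $\operatorname{tr}H=v_t(0,0)$. Interior regularity gives $v=v_0+O(\rho^{11/4})$ and $\tau_0=O(|x|^2)$. It follows that

$$G(v,f)=O(\rho^{2k}),\qquad f=O(\rho^{2k+2}),\qquad G(v,f)-\gamma(v_0)_+^k=O(\rho^{2k+3/4}).$$

Set $\mu=2k+\frac74$. Lemma 1 provides $w_0=O(\rho^\mu)$ and $z_1=O(\rho^{\mu+1})$ with

$$(\partial_t-\Delta)w_0=(v_0)_+^k,\qquad(\partial_t-\Delta)z_1=-L\big(G(v,f)-\gamma(v_0)_+^k\big).\tag{8}$$

By Lemma 2(a), $w_0\in S^\mu_\nu$ for every $\nu$. Put

$$z=-L\gamma w_0+z_1,\qquad p=v-z.$$

Then $p$ is caloric, hence smooth, and $p=v_0+O(\rho^3)$.

Let $\varphi$ solve $\varphi_t=G(p,\varphi)$ near the origin, with $\varphi=0$ where $p\le0$. Where $p>0$, we have $\sigma(p,\varphi)>0$. There $\varphi$ agrees with the smooth solution of $\varphi_t=(a\sigma^k)(p,\varphi)$ that vanishes on the smooth surface $\{p=0\}$. Also $\varphi=O(\rho^{2k+2})$.

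The difference $\psi=f-\varphi$ vanishes for $t<-C|x|^2$ and satisfies

$$\psi_t=J:=G(p+z,\varphi+\psi)-G(p,\varphi).$$

Since $|J|\le C\rho^{2k-2}(|z|+|\psi|)$, Gronwall's lemma gives $\psi=O(\rho^{N-1/4})$ and $J=O(\rho^{N-9/4})$.

*Step 2: linearization.* On the segment joining the two arguments of $G$ in $J$, we have $\sigma=v_0+O(\rho^3)$. Thus, outside a set $\mathcal N=\{|v_0|\le C\rho^3\}$, $\sigma$ has the sign of $v_0$ on the whole segment, and

$$G_v=\gamma g'(v_0)+O(\rho^{2k-1}),\qquad G_f=O(\rho^{2k-2}).$$

For fixed $x$, the set $\mathcal N$ lies in $|t|\le C|x|^2$ and has length $O(|x|^3)$. Hence

$$J=\gamma g'(v_0)z+J_1+J_2,\qquad J_1=O(\rho^{N-5/4}),\qquad\int|J_2|\,dt=O(|x|^{N+3/4}),\tag{9}$$

where $J_2=O(\rho^{N-9/4})$ is supported in $\mathcal N$. All terms vanish for $t<-C|x|^2$.

Choose $\kappa$ so that $v_0\ge\lambda t/2$ in the cone $|x|\le\kappa\sqrt t$. Near the origin this cone does not meet $\mathcal N$. In the cone put

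$$R=\sqrt t,\qquad x=\kappa R\xi,\qquad z=R^\mu y_1,\qquad\psi=R^{N-1/4}y_2.$$

On the segment above, $(\sigma-v_0)/R^3$ is a function of $(\xi,y_1,y_2)$ which, with all its derivatives, is bounded on bounded sets uniformly in $R$. Since $G=a\sigma^k$ there, we obtain

$$J_1=R^{N-5/4}\,\Gamma_R(\xi,y_1,y_2),\tag{10}$$

where $\Gamma_R$ has the same uniform bounds.

Put $b(t)=G_f(v,f)(0,t)$ for $t>0$ and $b(t)=0$ for $t\le0$, and let $E(t)=\exp\int_0^tb$. In the cone, $b\psi=R^{N-5/4}\,\partial_{y_2}\Gamma_R(0,y_1(0),y_2(0))\,y_2$. So Lemma 2(c) shows, for $1\le\nu\le\nu'\le\nu+1$, that

$$z\in S^\mu_{\nu'},\ \ \psi\in S^{N-1/4}_\nu\quad\Longrightarrow\quad J_1-b\psi\in S^{N-5/4}_{\nu'}.\tag{11}$$

*Step 3: expansion shortly after onset.* Lemma 2(a) gives $z\in S^\mu_{3/2}$. In the cone we therefore have

$$|J(x,t)-J(0,t)|\le C|x|\,t^{(N-13/4)/2}+C|\psi(x,t)-\psi(0,t)|.$$

Gronwall's lemma, started at $t=|x|^2/\kappa^2$, yields $\psi\in S^{N-1/4}_1$. We now alternate two arguments.

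First, under the hypotheses of (11), we have $J-b\psi\in S^{N-9/4}_{\nu'}$. Since $(\psi/E)_t=(J-b\psi)/E$, Lemma 2(b) gives $\psi\in S^{N-1/4}_{\nu'}$, provided $\nu'<N-\frac14$.

Second, suppose that $z\in S^\mu_\nu$ and $\psi\in S^{N-1/4}_\nu$ for a half-integer $\nu\ge\frac32$. Then $J\in S^{N-9/4}_\nu\subset S^{\mu-1}_\nu$. The function $G(p,\varphi)-\gamma(v_0)_+^k$ is $O(\rho^{2k+1})$ and agrees with a smooth function in the cone. By (8) and Lemma 2(a), $z_1\in S^{\mu+1}_{\nu+1}$, and so $z\in S^\mu_{\nu+1}$.

After finitely many repetitions we arrive at

$$\psi\in S^{N-1/4}_{N-1/2},\qquad z_1\in S^{\mu+1}_{N+1/2},\qquad J_1-b\psi\in S^{N-5/4}_{N+1/2}.$$

As $1/E-1=O(|t|)$, equation (9) now gives

$$(\psi/E)_t=-L\gamma^2g'(v_0)w_0+J_2/E+J_3,\qquad J_3\in S^{N-5/4}_{N+1/2}.$$

Integrate up to a small fixed time $t_1>0$. By (9) and Lemma 2(b), the last two terms contribute an element of $\mathcal T^{N+1/2}$.

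The integral of $g'(v_0)w_0$ differs from $M$ by a smooth function of $x$. Indeed, by hypoellipticity of the heat operator, $w-w_0$ is smooth near the origin and $w$ is smooth where $v_0>0$. Since $\varphi(\cdot,t_1)$ is also smooth,

$$f(\cdot,t_1)+L\gamma^2E(t_1)M\in\mathcal T^{N+1/2}.\tag{12}$$

*Step 4: propagation to the final time.* For $t\in[t_1/2,T]$ and $x$ near $0$, the solution stays where $G$ is smooth. On $[t_1/2,t_1]$, Step 3 shows that $v$ and $f$ are bounded in $\mathcal T^{N-1/2}$. On $[t_1,T]$, we know that $v$ is bounded in $\mathcal T^{3/2}$ and $f$ in $\mathcal T^1$.

Suppose that on $[t_1,T]$, $v$ is bounded in $\mathcal T^{\nu'}$ and $f$ in $\mathcal T^\nu$, where $1\le\nu\le\nu'\le\nu+1$ and $\nu'$ is a half-integer. By Lemma 2(c), $f_t-bf$ is bounded in $\mathcal T^{\nu'}$. If $\nu'\le N-\frac12$, integration bounds $f$ in $\mathcal T^{\nu'}$, and Lemma 2(a) then bounds $v$ in $\mathcal T^{\nu'+1}$.

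By induction, $f_t-bf$ is bounded in $\mathcal T^{N+1/2}$. Hence

$$f(\cdot,T)-\frac{E(T)}{E(t_1)}f(\cdot,t_1)\in\mathcal T^{N+1/2}.$$

Together with (12) and Lemma 4, this proves (5). Lemma 3 completes the proof of (b).

*Proof of* (a). We use a partial hodograph transformation [14]. After a rotation, $v_t$ and $v_{x_d}$ are positive near the origin. Write $x=(x',x_d)$ and define $X$, $\tau$ and $F$ by

$$v(x',X(x',s,t),t)=s,\qquad v(x,\tau(x,s))=s,\qquad F(x',s,t)=f(x',X,t).$$

We work in the fixed neighbourhood given by $|x|<\delta$, $|s|<\delta$. With $\nabla$ acting on $(x',s)$,

$$X_t-\sum_{i,j}a_{ij}(\nabla X)X_{ij}=LX_s\,(a\sigma^k)(s_+,F),\tag{13}$$

where the $a_{ij}$ are smooth and elliptic.

To express $F$ without derivatives of $\tau$, we use a device of Doss [15]. Let $\Phi(s,t,\eta)$ be the flow of $\dot y=(a\sigma^k)(s,y)$ with $s$ frozen and $\Phi(s,0,\eta)=\eta$. For $s\ge0$ write $f(x,\tau(x,s))=\Phi(s,\tau(x,s),\eta(x,s))$. Differentiating in $s$, we find

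$$\eta_s=-\frac{\Phi_s}{\Phi_\eta}(s,\tau,\eta),\qquad\eta(x,0)=0,\qquad F=\Phi\big(s_+,t,\eta(x',X,s_+)\big).\tag{14}$$

Say that a function has *order $l$* if its derivatives up to order $l$ in the variables other than $s$ are locally Hölder continuous in all variables. The exponent may depend on $l$. We claim that $X_t$, $\nabla X$ and $\nabla^2X$ have every order. They have order $0$ by interior regularity.

If they have order $l$, then $X$ has order $l+1$. So does $\tau$, by the implicit function theorem, and so do $\eta$ and $F$, by (14). Apply to (13) $l$ derivatives and one difference quotient in $(x',t)$. The resulting difference quotient of the $l$-th derivative of $X$ is bounded. It solves a linear parabolic equation whose coefficients and right-hand side are uniformly Hölder continuous on compact sets. The interior Schauder estimate gives order $l+1$ and proves the claim.

For a small fixed $s_1>0$, the surface $t=\tau(x,s_1)$ and the values of $f$ on it are therefore $C^\infty$. In the region $\tau_0(x)<t\le T$, $f$ solves a smooth ODE with these data. If $v$ has locally Hölder derivatives of order $l$ in $(x,t)$ there, so do $f$ and $G(v,f)$. Schauder estimates then give the same for $v$ with $l+1$. By induction, $f(\cdot,T)$ is smooth near $0$. □

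## 3 Consequences for the control problem

### 3.1 Plates, bars and balls

A ball in dimension one, two or three represents a plate, a round bar or a sphere. In these geometries the core passes the threshold with nonzero speed, however irregular the control is.

**Theorem 2** *Assume* (A1)–(A3). *Let $\Omega$ be a ball centred at $0$, let $\beta$ be constant, and let $\theta_0$ be a nonincreasing function of $|x|$. Let $u\in U_{\rm ad}$ be any control with $f(0,T)>0$. Then $\theta(0,\cdot)$ takes the value $\theta_e$ exactly once, at a time $t_0<T$, and $\theta_t(0,t_0)<0$.*

*Suppose also that $\sigma(\theta,f)(0,t)>0$ for $t_0<t\le T$, which is automatic if $\sigma$ does not depend on $f$. Then there are a polynomial $\pi$ and a constant $c\neq0$ such that*

$$f(x,T)=\pi(x)+c\,|x|^N\log|x|+O(|x|^N).$$

*Proof* By uniqueness the solution is radial. The function $v=\theta_e-\theta$ satisfies

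$$v_t-\Delta v+c_0v=0,\qquad\partial_nv\ge0,$$

where $c_0=LG/v$ for $v>0$ and $c_0=0$ elsewhere. The coefficient $c_0$ is bounded and radial.

Let $\phi$ solve the same equation with $\partial_n\phi=0$ and $\phi(\cdot,0)=1$. Then $e^{-Ct}\le\phi\le1$, and $\phi\in W^{2,1}_p$ for all $p<\infty$. With $r=|x|$, the function $B_0=2\phi_r/\phi$ therefore satisfies $|B_0|\le C_\alpha r^\alpha$ for every $\alpha<1$.

The quotient $W=v/\phi$ solves $W_t=\Delta W+B_0W_r$. Regard $Y=W_r/r$ as a radial function on $\mathbb R^{d+2}$. Then

$$Y_t=\operatorname{div}(\nabla Y+B_0Ye_r)-d\,\frac{B_0}{r}\,Y.\tag{15}$$

If $c_0$, the boundary flux and the initial datum are smooth and compatible, the maximum principle for (15) gives $Y\ge0$. Approximating these data, with the sign of the flux and the monotonicity of the initial datum preserved, we see that $W$ is nondecreasing in $r$ in general.

Interior regularity of $W$ in $\mathbb R^d$ puts $Y$ locally in $L^\infty(L^2)\cap L^2(H^1)$ on $\mathbb R^{d+2}$. A point has zero capacity in that space, so (15) holds weakly across $r=0$. The coefficient $B_0/r$ lies in $L^\infty(L^p)$ for every $p<\infty$. By the results of Aronson and Serrin [16], $Y$ is continuous in the interior, and if it is positive at one point then it is positive at all interior points at all later times.

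Since $f(0,T)>0$, the function $v(0,\cdot)$ has a first zero $t_0<T$. If $Y$ vanished identically for $t<t_0$, then $W$ would be constant there, contradicting $W(0,0)<0=W(0,t_0)$. Thus $Y(0,t_0)>0$, and $v(x,t_0)\ge c_1|x|^2$ near $0$ for some $c_1>0$. It follows that $v_t(0,t_0)=\Delta v(0,t_0)>0$.

Moreover $v(\cdot,t_0)\ge0$, so the strong maximum principle gives $v>0$ for $t>t_0$. If $\sigma$ does not depend on $f$, this implies $\sigma>0$. The expansion now follows from Theorem 1(b) with $H=(\lambda/d)I$. □

**Corollary 1** *Let the data be as in Theorem 2, with $\sigma$ independent of $f$. If $f_d\in C^N(\bar\Omega)$ and $f_d(0)>0$, then*

$$\min_{u\in U_{\rm ad}}\|f(\cdot,T)-f_d\|_{L^2(\Omega)}>0.$$

*In particular, no positive constant is reachable, whatever the size of the ball, the time $T$ and the bound $u_b$.*

*Proof* The minimum is attained by the compactness argument of [1, Theorem 3]. If it were zero, continuity would give $f(\cdot,T)=f_d$, contradicting Theorem 2. □

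### 3.2 General geometries

For nondecreasing controls, which include quenching with a constant coefficient, the singular set in the transformed region can be identified completely.

**Theorem 3** *Assume* (A1)–(A3). *Let $\theta_0$ be constant, let $G$ be nonincreasing in $f$, as in* (2), *and let $u\in U_{\rm ad}$ be nondecreasing. Put $\Omega_T=\{x\in\Omega:\theta(x,T)<\theta_e\}$.*

(a) *Every point of $\Omega_T$ is transversal. The onset time $\tau$ is $C^1$ on $\Omega_T$, and*

$$\Omega_T\cap\operatorname{sing\,supp}f(\cdot,T)=\{x\in\Omega_T:\nabla\tau(x)=0\}.$$

(b) *Suppose in addition that $u$ is Lipschitz and that $\theta(\cdot,T)<\theta_e$ on $\bar\Omega$. Let either $\partial\Omega$ and $\beta>0$ be smooth, or let $\Omega$ be a rectangular box with $\beta$ smooth and positive on the top and bottom and zero on the other faces. Then $f(\cdot,T)\notin C^N(\bar\Omega)$.*

*Proof* (a) Since $G=0$ above $\theta_e$, we have $\theta\le\theta_0$. Let a superscript $h$ denote the time shift by $h>0$, and put $z=\theta-\theta^h$. As $f^h\ge f$,

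$$z_t-\Delta z\ge L\big(G(\theta,f)-G(\theta^h,f)\big)\ge-C|z|.$$

Furthermore $z(\cdot,0)\ge0$, and

$$\partial_nz+u^h\beta z=(u^h-u)\beta(\theta-\theta_w)\ge0.$$

Hence $z\ge0$. Letting $h\to0$, we see that $-\theta_t$ is a continuous nonnegative supersolution of $\partial_t-\Delta+C$ in the interior. By the strong maximum principle, $\theta_t<0$ wherever $\theta<\theta_0$.

At a fixed $x\in\Omega_T$, $\sigma(\theta,f)$ is positive just after onset. It stays positive, because its time derivative is $\sigma_\theta\theta_t+\sigma_fG\ge-C\sigma_+$. Thus (3) holds. Since $\nabla\tau=-\nabla\theta/\theta_t$, Theorem 1 gives the assertion.

(b) Let $t_0$ be the last time at which $\max_{\bar\Omega}\theta=\theta_e$. Then $u(t_0)>0$, since otherwise $\theta\equiv\theta_0$ up to $t_0$.

In the smooth case, $\theta(\cdot,t_0)\in C^1(\bar\Omega)$ and $\partial_n\theta<0$ on the boundary. The maximum is therefore attained in the interior, and Theorem 1(b) applies.

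For a box, reflect evenly across the insulated faces. The same argument gives (5) for the reflected solution at a point of $\bar\Omega$. Since $P_H$ does not vanish identically on any open cone, the restriction of $f(\cdot,T)$ to $\bar\Omega$ is not $C^N$. □

## 4 Examples

### 4.1 A test problem without latent heat

Corollary 1 fails for $L=0$. Let $\Omega$ be a ball, let $u\beta>0$ be constant, and let $\phi_1>0$ be the first Robin eigenfunction, with eigenvalue $\mu_1$. Choose $A$ so large that $\theta_0=\theta_w+A\phi_1>\theta_e$. Then

$$\theta=\theta_w+Ae^{-\mu_1t}\phi_1(x),$$

so all points follow the same cooling curve, up to a delay.

Suppose that $\sigma=\theta_e-\theta$ and that $G$ vanishes below some temperature $\theta_1\in(\theta_w,\theta_e)$. For large $T$, every point has traversed the whole interval $[\theta_1,\theta_e]$, and $f(\cdot,T)$ is a positive constant. By Corollary 1, once $L>0$, no admissible control reproduces this state.

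### 4.2 A plate of dual phase steel

Take $d=1$ and the rate (2). Then $k=1$ and $\gamma=g_1(\theta_e)|f_{\rm eq}'(\theta_e)|$. We have $c_1=1/45$ in (4), and

$$P_H(x)=\frac{\lambda^2x^6}{\sqrt{2\pi}}\,\frac{d^3}{ds^3}\big(s^{5/2}e^{-s/2}\big)\Big|_{s=1}=-\frac{2\lambda^2x^6}{\sqrt{2\pi e}}.$$

Under the hypotheses of Theorem 2, including that the mid-plane does not return to equilibrium,

$$f(x,T)=a_0+a_2x^2+a_4x^4-\frac{2L\gamma^2\lambda}{45\sqrt{2\pi e}}\exp\Big(-\int_{t_0}^Tg_1(\theta(0,t))\,dt\Big)\,x^6\log|x|+O(x^6).$$

The singular term records the rate $\lambda$ at which the mid-plane passed the onset temperature. Later cooling only multiplies it by a positive factor.

## 5 Conclusions

For kinetics satisfying (A2), the final ferrite fraction is singular at a transversal point exactly when the temperature has a spatial critical point there at onset. The singularity is logarithmic, of order $4k+2$, and is caused by latent heat. In radial geometry, with a transformation range determined by temperature alone, it prevents every admissible control from reaching a positive uniform target.

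The singularity is weak, and our argument gives no numerical lower bound for the tracking error. In particular, it does not account for the size of the deviation computed in [1]. A quantitative bound remains open, as do rates with several breakpoints, cores that are reheated to equilibrium, and the verification of transversality for arbitrary controls in general domains.
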